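\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\Vt}{V_{\mathrm{time}}}
\newcommand{\Vf}{V_{\mathrm{full}}}

\title{\textsc{Sequential Tests with Signal Control\\ Whose Duration Reveals Nothing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential testing of two simple hypotheses for the drift of a Wiener process with controlled signal intensity, under the requirement that the duration of the test be independent of the true hypothesis. In the weak formulation, Wald's test with log-likelihood thresholds $-a$ and $b$, $a\le b$, can be made to meet this requirement by switching between any two intensities whose ratio is at least $b/a$. No range of intensities with a smaller ratio suffices. We then turn to the Bayesian problem, assuming that the cost per unit of information attains a positive minimum. For a standard class of symmetric losses, and under a compactness condition on the running cost, we find exactly the priors for which secrecy is free. When the control is public as well, we give a necessary and sufficient condition for a test with thresholds $\pm b$ to be optimal. This solves the public problem for every prior under the cross-entropy loss, and on an explicit interval of priors under the $0$--$1$ loss. Just outside that interval, every test with thresholds $\pm b$ is strictly suboptimal.
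\end{abstract}

\section{Introduction}

Suppose that an observer wishes to learn a binary random variable $\theta$, with $\pr(\theta=1)=p$, from the signal
\[
X(t)=\theta\int_0^t u(s)\,ds+W(t),\qquad 0\le t<\infty .
\]
Here $W(\cdot)$ is Brownian noise, and the intensity $u(\cdot)$ is hers to choose. She pays $\varphi(u)+c$ per unit of time until she stops, at time $\tau$, and then pays for her classification error. Suppose also that a second person, the \emph{outsider}, sees neither the data nor the verdict, but does see when the experiment ends.

Campbell, Gaitsgori and Groenewald \cite{CGG} solved the observer's problem in the absence of an outsider. She should hold the intensity at a minimizer of $\eta(u)=(\varphi(u)+c)/u^2$, and stop when her posterior probability leaves an interval $(A^*,1-A^*)$. They also computed the law of the optimal duration under each hypothesis, and observed that for a biased prior the two laws have different shapes \cite[Proposition 5.1 and Figure 3]{CGG}. The outsider therefore learns about $\theta$ from the clock alone. We ask whether \emph{the control over the signal can close this leak exactly, and at what price}.

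The answer depends on whether the control is visible. If it is hidden, a single ratio decides the matter. Wald's test with log-likelihood thresholds $-a$ and $b$, $a\le b$, can be run so that its duration is independent of both the hypothesis and the verdict, using any two intensities whose ratio is at least $b/a$. This is impossible within any range of smaller ratio. Consequently, for the losses of \cite{CGG} and under a compactness condition on the cost, secrecy is free at $p\in(A^*,1-A^*)$ if and only if
\[
\Big|\ln\frac{p}{1-p}\Big|\le\frac{u_+-u_-}{u_++u_-}\,\ln\frac{1-A^*}{A^*},
\]
where $u_-$ and $u_+$ are the smallest and largest moduli of the minimizers of $\eta(\cdot)$. Here, and in all our statements about costs, $\eta(\cdot)$ is assumed to attain a positive minimum.

If the control is visible, the natural candidate is Wald's test with thresholds $\pm b$, and we characterize when it is optimal. For the cross-entropy loss, some such test is always optimal. For the $0$--$1$ loss this holds on an explicit interval $[p_*,1-p_*]$ of priors, where the price of secrecy is exactly $2(\min\eta)(2p-1)\ln\frac{p}{1-p}$. Just outside this interval, there are tests that leak nothing and beat every test with thresholds $\pm b$. We do not find the optimum in that range.

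Our approach rests on two constructions. The first is a pursuit. While the evidence moves toward the farther threshold, the observer simulates a fictitious test moving toward the nearer one, and she switches speeds so that the two arrive at the same instant. The second construction blends a small fraction of a leaky test into a symmetric one, and cancels the leak exactly by adjusting the stopping rule in a thin layer around the thresholds.

Durations are often public when results are not. The end of a clinical trial or of an audit may be known well before its findings, and the response time of a detector can be measured by anyone who queries it. The usual remedy is to wait idly before reporting. In the model of \cite{CGG} the signal cannot be switched off, and under the condition above no waiting and no extra information are needed.

After a review of the literature, Section \ref{sec_model} sets up the problem and Section \ref{sec_prelim} develops the pursuit. Section \ref{sec_main} states and proves the main theorems, and Section \ref{sec_examples} works out examples. Two proofs are deferred to the appendices.

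\subsection{Related work}

The uncontrolled testing problem goes back to Shiryaev \cite{Shi}, and was extended to soft classification by Campbell and Zhang \cite{CZ}. Costly control of the intensity is studied by Moscarini and Smith \cite{MS}, by Ekstr\"om and Karatzas \cite{EK}, and in \cite{CGG}. None of these works constrains what the duration reveals. The idea that an intensity control acts as a time change is well known; see \cite{EK}.

The closest earlier results concern symmetric thresholds. Stern \cite{Stern} showed that the time and place at which a drifting Brownian motion leaves $(-b,b)$ are independent. D\"orpinghaus et al.\ \cite{DNRMJ} showed, for continuous observations, that the duration of Wald's test carries no information about the hypothesis beyond the verdict, and none at all under symmetry assumptions. In the other direction, Pitt \cite{Pitt} proved that independence of the Brownian exit time and place essentially forces a bounded domain to be a centered ball. De Meyer, Roynette, Vallois and Yor \cite{DRVY} study general stopping times that are independent of the stopped position. These papers involve no control of the speed, and no optimization under the independence constraint. Theorem \ref{thm_ratio} says exactly how much control can replace symmetry.

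Differentially private sequential tests \cite{MBK,ZMC} protect individual observations, and private sequential learning \cite{TXX} hides a target from someone who sees the queries. Exact independence is used as a privacy requirement by Strack and Yang \cite{SY} for static signals, and by Ben Dov et al.\ \cite{BDNT} for the running times of sampling algorithms. Our lower bound for a public control uses Lagrange multipliers, in the tradition of Wald and Wolfowitz \cite{WW}. We also rely on the path decomposition of Williams \cite{Wil} and the embedding theorem of Rost \cite{Rost}.

\section{Model}\label{sec_model}

Fix $p\in(0,1)$ and a non-empty measurable set $\cu\subseteq\mathbb R\setminus\{0\}$. We write
\[
q:=1-p,\qquad \ell(\pi):=\ln\frac{\pi}{1-\pi},\qquad \hp(y):=\frac{pe^y}{pe^y+q},\qquad (\cl f)(\pi):=\pi^2(1-\pi)^2f''(\pi).
\]

\subsection{Weak formulation}

A \emph{strategy} consists of a probability space carrying a Bernoulli$(p)$ variable $\theta$, a right-continuous filtration $\mathbb F=(\mathcal F(t))_{t\ge0}$, a continuous adapted process $X(\cdot)$, a progressively measurable $\cu$-valued process $u(\cdot)$, and a finite stopping time $\tau$. With $\pr_i:=\pr(\,\cdot\mid\theta=i)$ and
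\[
I(t):=\int_0^tu^2(s)\,ds,\qquad Y(t):=\int_0^tu(s)\,dX(s)-\tfrac12I(t),
\]
we require that:
\begin{enumerate}[label=(\roman*)]
\item $I(t)<\infty$ for all $t$, and $\ex[I(\tau)]<\infty$;
\item $X(\cdot)-i\int_0^\cdot u(s)\,ds$ is an $\mathbb F$-Brownian motion under $\pr_i$, for $i=0,1$;
\item $d\pr_1/d\pr_0=e^{Y(t)}$ on $\mathcal F(t)$, for all $t$.
\end{enumerate}
Condition (iii) lets the observer randomize, but makes the signal her only source of information about $\theta$. Her posterior probability is $\Pi(t)=\hp(Y(t))$.

Let $\zeta:=\varphi+c$ be the total running cost, which is any measurable function on $\cu$. As in \cite{CGG}, optimizing over the final decision leaves the expected cost
\[
J:=\ex\Big[g(\Pi(\tau))+\int_0^\tau\zeta(u(t))\,dt\Big],
\]
where $g(\pi)$ is the smallest expected loss at the belief $\pi$. Put $\eta(u):=\zeta(u)/u^2$ and $M:=\inf_{\cu}\eta$. We shall refer to three assumptions.
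\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The function $g(\cdot)$ is continuous and concave on $[0,1]$. The infimum $M$ is positive and is attained at some $u^*\in\cu$.
\item\label{A2} The function $g(\cdot)$ is symmetric about $1/2$ and vanishes at $0$. It is either a positive multiple of $\pi\wedge(1-\pi)$, or of class $C^2((0,1))$ with $\cl g$ strictly decreasing on $(0,1/2)$.
\item\label{A3} We have $\inf_\cu\zeta>0$, and every minimizing sequence for $\eta(\cdot)$ has a subsequence that converges to a minimizer.
\end{enumerate}
Assumption \ref{A2} describes the losses of \cite{CGG}. Given \ref{A1}, Assumption \ref{A3} holds if, for example, $\cu$ is compact and $\varphi(\cdot)$ is lower semicontinuous. When $M>0$, the condition $\ex[I(\tau)]<\infty$ excludes only strategies of infinite cost.

\subsection{Reformulation in the information clock}\label{sec_clock}

By the Dambis--Dubins--Schwarz theorem, after enlarging the space if necessary, we have $Y(t)=Z(I(t))$. Under $\pr_i$, the process $Z(\cdot)$ is a Brownian motion with drift $i-\frac12$, in a filtration for which $I(\tau)$ is a stopping time.

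Conversely, start from such a pair $(\theta,Z)$. Let $\mathbb G$ be the right-continuous filtration generated by $Z(\cdot)$ and an independent uniform variable; we call its stopping times \emph{randomized}. Take one of them, $T$, with finite mean, and a $\mathbb G$-progressive process $\tilde u(\cdot)$ with finitely many values in $\cu$. Let $I(\cdot)$ be the inverse of $s\mapsto\int_0^s\tilde u^{-2}(r)\,dr$, and set $\mathcal F(t):=\mathcal G(I(t))$ and
\begin{equation}\label{eq_realize}
u(t):=\tilde u(I(t)),\qquad X(t):=\int_0^{I(t)}\frac{dZ(s)+\frac12\,ds}{\tilde u(s)},\qquad \tau:=\int_0^T\frac{ds}{\tilde u^2(s)} .
\end{equation}
L\'evy's characterization and optional sampling show that this is a strategy, with $Y=Z\circ I$ and $I(\tau)=T$. If $\qr$ denotes the law under which $Z(\cdot)$ has no drift, then
\begin{equation}\label{eq_density}
\frac{d\pr_i}{d\qr}\Big|_{\mathcal G(s)}=\exp\big((i-\tfrac12)Z(s)-s/8\big).
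\end{equation}

The expected information under each hypothesis can be read off the terminal posterior. Let $\mathcal K$ be the four-dimensional space of functions
\begin{equation}\label{eq_K}
K(\pi)=2\big[k_1\pi-k_0(1-\pi)\big]\ell(\pi)+k_2\pi+k_3,\qquad k_0,\dots,k_3\in\mathbb R .
\end{equation}
Direct differentiation gives $\frac12(\cl K)(\pi)=k(\pi):=k_1\pi+k_0(1-\pi)$.

\begin{Lem}\label{lem_wald}
For every strategy and every $K\in\mathcal K$,
\[
\ex[K(\Pi(\tau))]-K(p)=qk_0\,\ex_0[I(\tau)]+pk_1\,\ex_1[I(\tau)].
\]
\end{Lem}

\begin{proof}
On $\mathcal F(\tau)$ we have $p\,d\pr_1=\Pi(\tau)\,d\pr$ and $q\,d\pr_0=(1-\Pi(\tau))\,d\pr$. Since $\ell(\Pi(\tau))=\ell(p)+Y(\tau)$, the left-hand side equals $2pk_1\ex_1[Y(\tau)]-2qk_0\ex_0[Y(\tau)]$. Wald's identity gives $\ex_i[Y(\tau)]=(i-\frac12)\ex_i[I(\tau)]$.
\end{proof}

Take $k_0=k_1=M$ and write $\Psi(\pi):=(1-2\pi)\ell(\pi)$. Under \ref{A1} we obtain
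\begin{equation}\label{eq_split}
J=2M\Psi(p)+\ex\big[(g-2M\Psi)(\Pi(\tau))\big]+\ex\Big[\int_0^\tau\big(\zeta(u(t))-Mu^2(t)\big)\,dt\Big],
\end{equation}
and the last term is non-negative. If \ref{A2} also holds, then $g-2M\Psi$ attains its minimum exactly at $A^*$ and $1-A^*$, for some $A^*\in(0,1/2]$ \cite[Lemma 3.2 and Corollary 3.3]{CGG}. Put $\Gamma:=\ell(1-A^*)$. For $p\in(A^*,1-A^*)$, the infimum of $J$ over all strategies is therefore
\begin{equation}\label{eq_V}
V(p)=2M\Psi(p)+\min(g-2M\Psi),
\end{equation}
as in \cite[Theorem 4.1]{CGG}. It is attained by any strategy that uses only minimizers of $\eta(\cdot)$ and stops when $Y(\cdot)$ leaves $(-\Gamma-\ell(p),\,\Gamma-\ell(p))$. For other priors, immediate stopping is optimal and reveals nothing.

\subsection{Blind strategies}

We call a strategy \emph{time-blind} if $\tau$ is independent of $\theta$. We call it \emph{fully blind} if the pair formed by $\tau$ and the path $t\mapsto\int_0^{t\wedge\tau}u(s)\,ds$ is independent of $\theta$. The second notion protects against an outsider who also watches the control. The infima of $J$ over the two classes satisfy
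\[
V(p)\le\Vt(p)\le\Vf(p).
\]

For $a,b>0$, let $T_{a,b}$ be the exit time of $Z(\cdot)$ from $(-a,b)$. A strategy \emph{implements Wald's test on $(-a,b)$} if $\tau$ is the exit time of $Y(\cdot)$ from this interval. All implementations have the same error probabilities, and they all use the information $I(\tau)=T_{a,b}$.

The \emph{centered test of radius $b$} implements Wald's test on $(-b,b)$ with the constant control $u^*$. Radius $0$ means immediate stopping. A centered test is fully blind, because $-Z(\cdot)$ under $\pr_1$ has the law of $Z(\cdot)$ under $\pr_0$. Its cost is
\[
\cc(b):=\ex\big[g(\hp(Z(T_{b,b})))\big]+2Mb\tanh(b/2),
\]
since $\ex_i[T_{b,b}]=2b\tanh(b/2)$ for $i=0,1$.

\section{Preliminary Analysis}\label{sec_prelim}

Throughout this section $0<a<b$ and $T:=T_{a,b}$. We begin with the obstruction to secrecy: unless the observer can speed up sufficiently, a very short test must have ended at the nearer threshold.

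\begin{Lem}\label{lem_short}
Let $0<u_1\le u_2$ and $u_2/u_1<b/a$. Let $\tau$ be any random variable, defined jointly with $(T,Z(T))$, such that $T/u_2^2\le\tau\le T/u_1^2$. Then $\pr(Z(T)=b\mid\tau\le t)\to0$ as $t\downarrow0$.
\end{Lem}

\begin{proof}
By the reflection principle and Gaussian tail estimates, as $t\downarrow0$,
\begin{align*}
\pr(Z(T)=b,\ \tau\le t)&\le\pr\Big(\max_{s\le u_2^2t}Z(s)\ge b\Big)=\exp\Big(-\frac{b^2/u_2^2+o(1)}{2t}\Big),\\
\pr(\tau\le t)&\ge\pr\big(Z(u_1^2t)\le-a\big)=\exp\Big(-\frac{a^2/u_1^2+o(1)}{2t}\Big).
\end{align*}
The ratio tends to zero because $b/u_2>a/u_1$.
\end{proof}

To show that there is no other obstruction, we first locate the leak. Consider the equation
\begin{equation}\label{eq_R}
dR(s)=\mu(R(s))\,ds+d\beta(s),\qquad \mu(r):=\tfrac12\coth(r/2),
\end{equation}
driven by a Brownian motion $\beta(\cdot)$. From every $R(0)\ge0$ it has a pathwise unique non-negative strong solution, which is positive for $s>0$ and tends to infinity. We take $R(0)=0$ and write $\rho_r$ for the hitting time of $r$. These standard facts, and the next lemma, are verified in Appendix \ref{app_last}.

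\begin{Lem}\label{lem_last}
Let $L$ be the last zero of $Z(\cdot)$ before $T$. Under $\pr$, the path $(Z(s))_{s\le L}$ is independent of the pair formed by $\theta$ and the last leg $(Z(L+s))_{s\le T-L}$. Given $\theta$ and $Z(T)=r$, the absolute value of the last leg has the law of $(R(s))_{s\le\rho_{|r|}}$.
\end{Lem}

Thus only the last leg gives anything away. We must traverse a leg of height $b$ in a time that has exactly the law of the duration of a leg of height $a$, and we must do so without looking ahead.

\begin{Prop}[Pursuit]\label{prop_pursuit}
Let $\kappa\ge b/a$. There is a process $v(\cdot)$ with values in $\{1/\kappa,1\}$, progressively measurable in the filtration of $R(\cdot)$, such that $\int_0^{\rho_b}v^2(s)\,ds$ has the same law as $\rho_a$.
\end{Prop}

\begin{proof}
We construct $v(\cdot)$ together with a \emph{shadow} process, driven by the same Brownian motion as $R(\cdot)$:
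\begin{equation}\label{eq_S}
dS(s)=v^2(s)\,\mu(S(s))\,ds+v(s)\,d\beta(s),\qquad S(0)=0 .
\end{equation}
While $v(\cdot)$ is constant, this is a rescaling of \eqref{eq_R}. It therefore has a unique strong solution, positive for $s>0$. We compare the remaining distances $b-R$ and $a-S$ by means of
\[
F_1:=\kappa(a-S)-(b-R),\qquad F_2:=(b-R)-(a-S).
\]
Initially $F_1=\kappa a-b\ge0$ and $F_2=b-a>0$. We start with a \emph{fast phase}, $v=1/\kappa$, which lasts until $F_2=0$. It is followed by a \emph{slow phase}, $v=1$, which lasts until $F_1=0$. Then comes another fast phase, and so on. Denote the switching times by $\sigma_1,\sigma_2,\dots$. They are stopping times of $R(\cdot)$, since $\beta(\cdot)$ is adapted to $R(\cdot)$.

\emph{Neither process arrives first.} We use that $\mu(r)$ is strictly decreasing and $r\mu(r)$ is strictly increasing. In a fast phase the Brownian terms in $F_1$ cancel, and
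\[
F_1'=\mu(R)-\kappa^{-1}\mu(S),\qquad s>0.
\]
If $F_1\le0$, then $R\le\kappa S$, and so $\mu(R)\ge\mu(\kappa S)>\kappa^{-1}\mu(S)$. Thus $F_1'>0$ wherever $F_1\le0$. Since $F_1\ge0$ at the start of the phase, it follows that $F_1>0$ at all later times of the phase, including its end. In a slow phase the Brownian terms in $F_2$ cancel, and
\[
F_2'=\mu(S)-\mu(R).
\]
If $F_2\le0$, then $S<R$ and $F_2'>0$. In the same way, $F_2>0$ after the start of a slow phase, up to and including its end.

During every phase, therefore, $F_1$ and $F_2$ are non-negative and do not vanish together. The identities
\begin{equation}\label{eq_cone}
(\kappa-1)(a-S)=F_1+F_2,\qquad(\kappa-1)(b-R)=F_1+\kappa F_2
\end{equation}
show that $S<a$ and $R<b$ during every phase. In particular each phase ends before $\rho_b$, and $\sigma_n\uparrow\sigma_\infty\le\rho_b<\infty$.

\emph{They arrive together.} In the integrated form of \eqref{eq_S}, the drift term is increasing and the stochastic integral converges as $s\uparrow\sigma_\infty$. Since $S<a$, the shadow has a finite limit at $\sigma_\infty$. Hence so do $F_1$ and $F_2$. Each of them vanishes at every second switching time, so both limits are zero. By \eqref{eq_cone}, we have $\sigma_\infty=\rho_b$, and this is also the first time at which $S(\cdot)$ reaches $a$.

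Continue with $v=1$ after $\rho_b$. In the clock $\int_0^\cdot v^2(s)\,ds$, the shadow is a weak solution of \eqref{eq_R} started at $0$, and it first reaches $a$ at time $\int_0^{\rho_b}v^2(s)\,ds$. Uniqueness in law completes the proof.
\end{proof}

\begin{remark}
Without drift, Brownian scaling would allow one fixed intensity on each side of zero. Here that simpler scheme always fails. At a constant intensity $u$, the duration $\rho_r/u^2$ of a leg of height $r$ has Laplace transform $2z\sinh(r/2)/\sinh(zr)$ at $\lambda$, where $z^2=\frac14+2\lambda/u^2$. Its poles are $\lambda=-u^2\big(\frac18+j^2\boldsymbol\pi^2/(2r^2)\big)$ for $j\ge1$, where $\boldsymbol\pi=3.14\ldots$. They determine both $|u|$ and $r$.
\end{remark}

\section{Main Results}\label{sec_main}

We state our three theorems first, and then prove them in order. The first involves no costs. The assumption $a\le b$ in it is harmless, since $(\theta,Z)$ can be replaced by $(1-\theta,-Z)$.

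\begin{Th}[The critical ratio]\label{thm_ratio}
Let $0<a\le b$.
\begin{enumerate}
\item[(1)] Suppose that $u_1,u_2\in\cu$ and $|u_2|/|u_1|\ge b/a$. Then Wald's test on $(-a,b)$ has an implementation that uses only $u_1$ and $u_2$, and whose duration $\tau$ is independent of the pair $(\theta,Y(\tau))$.
\item[(2)] Suppose that $\sup_\cu|u|<(b/a)\inf_\cu|u|$. Then no implementation is time-blind. In fact, every implementation satisfies $\pr(Y(\tau)=-a\mid\tau\le t)\to1$ as $t\downarrow0$.
\end{enumerate}
\end{Th}

\begin{Th}[Hidden control]\label{thm_free}
Assume \ref{A1} and \ref{A2}, and let $p\in(A^*,1-A^*)$.
\begin{enumerate}
\item[(1)] Suppose that $\eta(\cdot)$ has minimizers $u_1,u_2$, not necessarily distinct, with
\begin{equation}\label{eq_free}
|\ell(p)|\le\frac{|u_2|-|u_1|}{|u_2|+|u_1|}\,\Gamma .
\end{equation}
Then $\Vt(p)=V(p)$, and a time-blind strategy attains this value.
\item[(2)] If there is no such pair and \ref{A3} holds, then $\Vt(p)>V(p)$.
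\end{enumerate}
\end{Th}

\begin{Th}[Public control]\label{thm_public}
Assume \ref{A1}. Let $b>0$, and suppose that $g(\cdot)$ is differentiable at $A:=\hp(-b)$ and $B:=\hp(b)$. There is a unique $K\in\mathcal K$ such that $H:=g+K$ and its derivative vanish at both $A$ and $B$. With $k=\frac12\cl K$, the centered test of radius $b$ is optimal among all fully blind strategies if and only if
\begin{equation}\label{eq_criterion}
k(p)=M\qquad\text{and}\qquad H\ge0\ \text{ on }(0,1).
\end{equation}
\end{Th}

\begin{remark}
The control in Theorem \ref{thm_ratio}(1) is a non-anticipating functional of $Y(\cdot)$, and does not depend on the prior. The sufficiency of \eqref{eq_criterion} will use only one consequence of full blindness, namely $\ex_0[I(\tau)]=\ex_1[I(\tau)]$. So Theorem \ref{thm_public} implies that if such a centered test is beaten by a strategy with equal \emph{means} of $I(\tau)$, then it is beaten by a strategy with equal \emph{laws}.
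\end{remark}

The passage from means to laws rests on the following proposition, which is proved in Appendix \ref{app_blend}.

\begin{Prop}[Blending]\label{prop_blend}
Let $b>0$, and let $\sigma$ be a bounded randomized stopping time of $Z(\cdot)$. Suppose that
\[
D(s):=\pr_1(\sigma>s)-\pr_0(\sigma>s)
\]
is smooth, with compact support in $(0,\infty)$. Then there is $c_0>0$ such that, for every sufficiently small $\delta>0$, some randomized stopping time $T$ has the following properties.
\begin{enumerate}
\item[(a)] It has finite mean, and the same law under $\pr_0$ and $\pr_1$.
\item[(b)] Under $\pr$, the law of $Z(T)$ is a mixture of the law of $Z(\sigma)$, with weight $c_0\delta$, and of a law supported in the layer $\Lambda_\delta:=\{y:b-\delta\le|y|\le b+\delta\}$.
\end{enumerate}
\end{Prop}

\subsection{Proof of Theorem \ref{thm_ratio}}

\begin{proof}
Write $T:=T_{a,b}$.

\underline{Part (1).} If $a=b$, a constant control works, by Stern's theorem \cite{Stern} and symmetry. Let $a<b$, and put $\kappa:=|u_2/u_1|$. Up to a $ds\otimes d\pr$-null set, the process of Proposition \ref{prop_pursuit} has the form $v(s)=\Phi(s,R)$, where $\Phi$ is a predictable functional on $C([0,\infty))$ with values in $\{1/\kappa,1\}$.

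The observer cannot tell which excursion will be the last, so she applies $\Phi$ afresh on each positive one. With $L_s:=\sup\{r\le s:Z(r)=0\}$, set
\[
\tilde u(s):=\begin{cases}u_2,& \text{if } Z(s)>0\text{ and }\Phi\big(s-L_s,\,Z(L_s+\cdot)\big)=1/\kappa,\\ u_1,&\text{otherwise.}\end{cases}
\]
This process is progressively measurable. Hence \eqref{eq_realize} defines an implementation of Wald's test, with duration
\[
\tau=\int_0^L\tilde u^{-2}(s)\,ds+\int_L^T\tilde u^{-2}(s)\,ds=:\tau'+\tau''.
\]
The term $\tau'$ is a functional of the path before $L$, and $\tau''$ is a functional of the last leg. By Lemma \ref{lem_last}, $\tau'$ is independent of $(\theta,Z(T),\tau'')$.

Given $\theta$ and $Z(T)=-a$, the variable $u_1^2\tau''=T-L$ has the law of $\rho_a$. Given $\theta$ and $Z(T)=b$, it has the law of $\int_0^{\rho_b}v^2(s)\,ds$, which is again the law of $\rho_a$. Thus $\tau''$ is independent of $(\theta,Z(T))$, and so is $\tau$.

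\underline{Part (2).} Every implementation has $I(\tau)=T$. Lemma \ref{lem_short} therefore applies with $u_1=\inf_\cu|u|$ and $u_2=\sup_\cu|u|$, and gives the stated limit. It follows that
\[
\pr(\theta=1\mid\tau\le t)=\ex[\Pi(\tau)\mid\tau\le t]\longrightarrow\hp(-a)<p\qquad\text{as }t\downarrow0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_free}}

\begin{proof}
By symmetry we may take $p\le1/2$. Put $a:=\Gamma-|\ell(p)|$, $b:=\Gamma+|\ell(p)|$ and $T:=T_{a,b}$. Then \eqref{eq_free} is equivalent to $|u_2|/|u_1|\ge b/a$.

\underline{Part (1).} The strategy of Theorem \ref{thm_ratio}(1) uses only minimizers of $\eta(\cdot)$, and it stops at $A^*$ or $1-A^*$. By \eqref{eq_split} and \eqref{eq_V}, it costs $V(p)$.

\underline{Part (2).} By \ref{A3}, the minimizers of $\eta(\cdot)$ form a compact set that does not contain $0$. Their moduli therefore lie in an interval $(u_1,u_2)$ with $u_1>0$ and $u_2/u_1<b/a$. By \ref{A3} again, there is $\eps>0$ such that $\eta(u)\ge M+\eps$ whenever $|u|\notin[u_1,u_2]$. For these $u$,
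\begin{equation}\label{eq_coercive}
\zeta(u)-Mu^2\ge\max\Big\{\eps u^2,\ \frac{\eps}{M+\eps}\inf_\cu\zeta\Big\}.
\end{equation}

Suppose that a sequence of time-blind strategies has costs tending to $V(p)$. Write $u_n(\cdot)$, $\tau_n$ and $I_n$ for their controls, durations and total information. We omit the index on $Z(\cdot)$ and $T$, whose laws do not depend on $n$. We shall show that these strategies approach an implementation of Wald's test with intensities in $[u_1,u_2]$.

First, \eqref{eq_split}, \eqref{eq_V} and \eqref{eq_coercive} imply that
\[
\xi_n:=\int_0^{\tau_n}\big(1+u_n^2(t)\big)\mathbf 1_{\{|u_n(t)|\notin[u_1,u_2]\}}\,dt
\]
tends to zero in mean. By the definition of $\xi_n$,
\begin{equation}\label{eq_sandwich}
(I_n-\xi_n)/u_2^2\le\tau_n\le I_n/u_1^2+\xi_n .
\end{equation}

Next, the function $y\mapsto(g-2M\Psi)(\hp(y))$ is continuous, grows like $2M|y|$, and is minimal only at $-a$ and $b$. By \eqref{eq_split} and \eqref{eq_V}, the distance $\Delta_n$ from $Z(I_n)$ to $\{-a,b\}$ also tends to zero in mean. The function $\Psi\circ\hp$ is Lipschitz and takes the same value at $-a$ and $b$, so Lemma \ref{lem_wald} gives $|\ex[I_n-T]|\le C\,\ex[\Delta_n]$. Under either hypothesis, the mean exit time from $(-a,b)$ is at most a constant times the initial distance to the boundary. The strong Markov property at $I_n$ then gives $\ex[(T-I_n)^+]\le C\,\ex[\Delta_n]$. Consequently $\ex|I_n-T|\to0$, and
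\[
\ex|Z(I_n)-Z(T)|\le\tfrac12\ex|I_n-T|+\big(\ex|I_n-T|\big)^{1/2}\to0 .
\]

By \eqref{eq_sandwich}, a subsequence of $(T,Z(T),\tau_n)$ converges in law to a triple $(T,Z(T),\tau)$ with $T/u_2^2\le\tau\le T/u_1^2$. For bounded continuous $f(\cdot)$, blindness gives
\[
\ex\big[(\hp(Z(I_n))-p)f(\tau_n)\big]=\ex[(\theta-p)f(\tau_n)]=0 .
\]
Passing to the limit, we find that $\ex[\hp(Z(T))\mid\tau]=p$. This contradicts Lemma \ref{lem_short}, by which $\ex[\hp(Z(T))\mid\tau\le t]\to\hp(-a)<p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_public}}

\begin{proof}
Suppose that $K\in\mathcal K$ and $K'$ both vanish at $A$ and $B$. By Rolle's theorem the affine function $k(\cdot)$ has two zeros, so $k\equiv0$ and then $K\equiv0$. Since $\dim\mathcal K=4$, the values of $K$ and $K'$ at $A$ and $B$ can be prescribed in exactly one way.

For a fully blind strategy we have $\ex_0[I(\tau)]=\ex_1[I(\tau)]$. Lemma \ref{lem_wald} then yields
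\begin{equation}\label{eq_lagrange}
J\ge\ex[g(\Pi(\tau))]+M\ex[I(\tau)]=\ex[H(\Pi(\tau))]-K(p)+(M-k(p))\,\ex[I(\tau)],
\end{equation}
with equality when $u(\cdot)\equiv u^*$.

\underline{Sufficiency.} Under \eqref{eq_criterion}, inequality \eqref{eq_lagrange} gives $J\ge-K(p)$. The centered test of radius $b$ attains this bound.

\underline{Necessity.} Apply \eqref{eq_lagrange} to the centered test of radius $r$. Since $H(\cdot)$ and its derivative vanish at $A$ and $B$,
\begin{equation}\label{eq_foc}
\cc(r)=-K(p)+2(M-k(p))\,r\tanh(r/2)+o(|r-b|)\qquad\text{as }r\to b.
\end{equation}
So if $b$ minimizes $\cc(\cdot)$, then $k(p)=M$ and $\cc(b)=-K(p)$.

Assume this, write $\widehat H:=H\circ\hp$, and suppose that $\widehat H(y_0)<0$ for some $y_0$. Let $\sigma_0$ be the hitting time of $\{y_0,b\}$ by $Z(\cdot)$ if $y_0\le0$, and of $\{-b,y_0\}$ otherwise. Then $\ex[\widehat H(Z(\sigma_0))]<0$. Put $\sigma:=(\sigma_0\wedge n)+\xi/n$, where $\xi$ is independent of $(\theta,Z)$ and has a smooth density supported in $[1,2]$. This time satisfies the hypotheses of Proposition \ref{prop_blend}. As $n\to\infty$, the variables $Z(\sigma)$ converge to $Z(\sigma_0)$ and remain bounded in $L^2$. Since $\widehat H(\cdot)$ is continuous with at most linear growth, we can fix $n$ such that $\ex[\widehat H(Z(\sigma))]<0$.

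Now run the stopping time $T$ of Proposition \ref{prop_blend} with the constant control $u^*$. This strategy is fully blind by property (a). By property (b) and \eqref{eq_lagrange},
\[
J-\cc(b)=\ex[\widehat H(Z(T))]\le c_0\delta\,\ex[\widehat H(Z(\sigma))]+\sup_{\Lambda_\delta}|\widehat H| .
\]
The supremum is $o(\delta)$, so $J<\cc(b)$ for small $\delta$.
\end{proof}

\section{Discussion and Examples}\label{sec_examples}

We illustrate the critical ratio, and then apply Theorem \ref{thm_public} to two standard losses.

\subsection{Prescribed errors and metered signals}

Wald's test with type I error $\alpha_0$ and type II error $\alpha_1$ has $a=\ln\frac{1-\alpha_0}{\alpha_1}$ and $b=\ln\frac{1-\alpha_1}{\alpha_0}$. At level $5\%$ and power $80\%$, the critical ratio is $\ln16/\ln4.75\approx1.78$. A sensor with only two settings, full and half amplitude, can thus run this test with a duration that is independent of both the truth and the verdict.

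Suppose next that $\cu=(0,u_+]$ and that the observer pays for energy, subject to a minimum charge: $\zeta(u)=\max\{c,Mu^2\}$, with $c,M>0$ and $u_-:=\sqrt{c/M}\le u_+$. Then \ref{A3} holds, and the minimizers of $\eta(\cdot)$ fill $[u_-,u_+]$. In log-odds, secrecy is free on exactly the central fraction $(u_+-u_-)/(u_++u_-)$ of the continuation region. By contrast, if \ref{A3} holds and $\eta(\cdot)$ has a unique minimizer, then $1/2$ is the only prior in that region at which secrecy is free.

\subsection{The cross-entropy loss}

In \cite{CGG,CZ}, unimodality of $\cl g$ makes the continuation region an interval. Convexity of $\cl g$ plays the corresponding role for fully blind tests.

\begin{Cor}\label{cor_convex}
Assume \ref{A1}, and suppose that $g\in C^2((0,1))$ and that $\gamma:=-\frac12\cl g$ is concave. Then $\Vf(p)=\min_{b\ge0}\cc(b)$ for every $p\in(0,1)$. Immediate stopping is optimal among fully blind strategies if and only if $\gamma(p)\le M$.
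\end{Cor}

\begin{proof}
If $\gamma(p)\le M$, there is an affine function $k\ge\gamma$ with $k(p)=M$. For a corresponding $K\in\mathcal K$, the function $g+K$ is convex. By Lemma \ref{lem_wald} and Jensen's inequality, every fully blind strategy satisfies $J\ge\ex[(g+K)(\Pi(\tau))]-K(p)\ge g(p)$.

Let $\gamma(p)>M$. Dynkin's formula gives $\cc(b)=g(p)+(M-\gamma(p))b^2+o(b^2)$ as $b\downarrow0$. Since $\cc(\cdot)$ is continuous and tends to infinity, it has a minimizer $b>0$, with $\cc(b)<g(p)$. By \eqref{eq_foc}, $k(p)=M$.

By Rolle's theorem, the convex function $\frac12\cl H=k-\gamma$ has two zeros $x_1<x_2$ in $(A,B)$. It is therefore non-positive between them and non-negative elsewhere. Thus $H(\cdot)$ is convex on $(0,x_1]$ and on $[x_2,1)$, and it is non-negative there because of its double zeros at $A$ and $B$. On $[x_1,x_2]$ it is concave, with non-negative endpoint values. Hence \eqref{eq_criterion} holds.
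\end{proof}

For $g(\pi)=-\pi\ln\pi-(1-\pi)\ln(1-\pi)$ we have $\gamma(\pi)=\pi(1-\pi)/2$. A fully blind observer therefore experiments if and only if $pq>2M$. With $m:=|2p-1|$ and $z:=\tanh(b/2)$, the chain rule for entropy gives
\[
\cc(b)=g(p)+g\Big(\frac{1-z}2\Big)-g\Big(\frac{1-mz}2\Big)+2Mbz .
\]
Differentiating in $z$, we find that the optimal radius solves
\[
b-2m\operatorname{artanh}\big(m\tanh(b/2)\big)=4M(b+\sinh b).
\]
The positive root is unique. Indeed, both sides vanish at $0$, and the ratio of their derivatives is proportional to $(1-z^2)/(1-m^2z^2)$, which is strictly decreasing.

\subsection{The classical loss}

Let $g(\pi)=\pi\wedge(1-\pi)$. The equation $g'(A^*)=2M\Psi'(A^*)$ becomes $4M(\Gamma+\sinh\Gamma)=1$. Define
\[
p_*:=\frac{\Gamma}{\Gamma+\sinh\Gamma}=4M\Gamma .
\]
From $V(1/2)=A^*+2M\Gamma\tanh(\Gamma/2)$ we obtain $p_*-V(1/2)=2M(\Gamma-1+e^{-\Gamma})$. Hence
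\[
A^*<V(1/2)<p_*<1/2 .
\]

\begin{Cor}\label{cor_classic}
Assume \ref{A1}, with $g(\pi)=\pi\wedge(1-\pi)$.
\begin{enumerate}
\item[(a)] If $p\wedge q\ge p_*$, the centered test of radius $\Gamma$ is optimal among fully blind strategies, and
\[
\Vf(p)=V(1/2)=V(p)+2M(2p-1)\ln\frac p{1-p}.
\]
\item[(b)] If $V(1/2)\le p\wedge q<p_*$, then $\Vf(p)<\min_{b\ge0}\cc(b)$.
\end{enumerate}
\end{Cor}

\begin{proof}
Here $\cc(b)=\min\{p,q,(1+e^b)^{-1}\}+2Mb\tanh(b/2)$. In both cases, then, $\min\cc=\cc(\Gamma)=V(1/2)$. Apply Theorem \ref{thm_public} with $b=\Gamma$, noting that $A<1/2<B$ because $p\wedge q>A^*$. As a measure,
\[
H''(d\pi)=\frac{2k(\pi)}{\pi^2(1-\pi)^2}\,d\pi-2\delta_{1/2}(d\pi).
\]
Since $H(\cdot)$ has double zeros at $A$ and $B$, the functions $\pi$ and $1-\pi$ integrate to zero against $H''$ over $[A,B]$. This gives
\[
4(pk_1\sinh\Gamma+qk_0\Gamma)=q,\qquad4(pk_1\Gamma+qk_0\sinh\Gamma)=p,
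\]
whose solution is
\[
qk_0=M\,\frac{p-p_*}{1-2p_*},\qquad pk_1=M\,\frac{q-p_*}{1-2p_*}.
\]
In particular $k(p)=M$.

In case (a) we have $k_0,k_1\ge0$. Then $H(\cdot)$ is convex on each side of $1/2$, with a double zero on each side, so $H\ge0$. The formula for the price follows from \eqref{eq_V}. In case (b), one of $k_0,k_1$ is negative. By \eqref{eq_K}, $H(\cdot)$ then tends to $-\infty$ at an endpoint of $(0,1)$, so \eqref{eq_criterion} fails.
\end{proof}

For example, $A^*=0.01$ gives $V(1/2)\approx0.052$ and $p_*\approx0.085$. For priors between roughly $8.5\%$ and $91.5\%$, an observer whose control is public does best to ignore her prior altogether.

\begin{remark}\label{rem_capped}
Hiding the control need not help. Let $\cu=(0,1]$ and $\zeta\equiv c>0$, so that $u^*=1$ and $M=c$. Suppose that \eqref{eq_criterion} holds, which forces $k_0,k_1\ge0$. Since $I(\tau)\le\tau$, every time-blind strategy satisfies
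\[
c\,\ex[\tau]=qk_0\ex_0[\tau]+pk_1\ex_1[\tau]\ge\ex[K(\Pi(\tau))]-K(p).
\]
Hence $J\ge-K(p)$, and $\Vt(p)=\Vf(p)=\cc(b)$. For this cost, Corollary \ref{cor_classic}(a) also gives the exact price of hiding the duration alone.
\end{remark}

\section{Conclusion}

We have asked whether an observer who controls the signal can keep the duration of her test independent of the hypothesis. For Wald's test on $(-a,b)$ with $a\le b$, two intensities with ratio $b/a$ are enough, and no narrower range will do. Under \ref{A1}--\ref{A3}, this identifies the priors at which secrecy is free. When the control is public, we have characterized the optimality of centered tests. This gives the value for every prior under the cross-entropy loss, and on $[p_*,1-p_*]$ under the classical loss.

Three questions remain open. First, we have not found $\Vf(p)$ for the classical loss when $A^*<p\wedge q<p_*$; Corollary \ref{cor_classic}(b) shows that the answer must involve tests other than centered ones. Second, when $\Vt(p)>V(p)$, we know the size of the gap only in the setting of Remark \ref{rem_capped}. Finally, with three or more hypotheses the last-exit decomposition used here is unavailable, and it is not clear what replaces the ratio $b/a$.

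\appendix

\section{Proof of Lemma \ref{lem_last}}\label{app_last}

\begin{proof}
Let $\widetilde R(\cdot)$ be a three-dimensional Bessel process, and put $f(r):=\sinh(r/2)/r$, with $f(0):=1/2$. Since $\frac12f''+f'/r=f/8$, the process $e^{-s/8}f(\widetilde R(s))$ is a martingale. Changing measure by it turns the drift $1/r$ into $1/r+f'(r)/f(r)=\mu(r)$. This gives a weak solution of \eqref{eq_R} that is positive for $s>0$. Pathwise uniqueness holds because $\mu(\cdot)$ is decreasing, so the solution is strong. It tends to infinity because $\mu\ge1/2$. Moreover, weighting the Bessel path stopped at level $r$ by $e^{-s/8}$, where $s$ is its duration, and then normalizing, gives the law of $(R(s))_{s\le\rho_r}$.

Under $\qr$, we use the following form of Williams' decomposition (see \cite{Wil} and \cite[Chapter XII]{RY}). The path before $L$ is independent of the last leg. Given $Z(T)=r$, the absolute value of the last leg is a three-dimensional Bessel process started at $0$ and stopped at $|r|$.

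By \eqref{eq_density}, the density of $\pr_i$ with respect to $\qr$ at time $T$ is
\[
e^{-L/8}\cdot e^{(i-1/2)Z(T)}\cdot e^{-(T-L)/8}.
\]
The first factor depends only on the path before $L$, and not on $i$. The other two depend only on the last leg. The two pieces thus remain independent under $\pr_i$, and the law of the first does not depend on $i$. Given $Z(T)$, the second factor is constant, and the third is the weight described above.
\end{proof}

\section{Proof of Proposition \ref{prop_blend}}\label{app_blend}

Let $G(s,y)$ be the Brownian transition density from the origin, with $G=0$ for $s\le0$, and let $*$ denote convolution in $(s,y)$. For a randomized stopping time $T$, define its \emph{stopping measure} and \emph{survival density} by
\[
\nu_T(ds,dy):=\qr(T\in ds,\,Z(T)\in dy),\qquad m_T(s,y)\,dy:=\qr(T>s,\,Z(s)\in dy).
\]
The strong Markov property gives $m_T=G-G*\nu_T$ almost everywhere. With $\phi(y):=\sinh(y/2)$, formula \eqref{eq_density} gives
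\begin{equation}\label{eq_leak}
\pr_1(T>s)-\pr_0(T>s)=2e^{-s/8}\int\phi(y)\,m_T(s,y)\,dy .
\end{equation}
We use Rost's theorem \cite{Rost} (see also \cite{Fit}) for the transient process $(s,Z(s))$, in the following form. \emph{If a finite measure $\nu\ge0$ on $[0,\infty)\times\mathbb R$ satisfies $G*\nu\le G$ almost everywhere, then $\nu=\nu_T$ for some randomized stopping time $T$, possibly infinite.}

\begin{proof}[Proof of the proposition]
Let $D(\cdot)$ be supported in $[s_0,s_1]\subset(0,\infty)$. Put $\lambda:=\boldsymbol\pi^2/(2b^2)$, and take $\delta\le b/2$. The constants $c_1$ and $C$ below do not depend on $\delta$.

\emph{Step 1: a symmetric rule with room for adjustment.} The survival density of $T_{r,r}$ is
\[
m_r(s,y)=\frac1r\sum_{j\ge1,\ j\text{ odd}}e^{-j^2\boldsymbol\pi^2s/(8r^2)}\cos\frac{j\boldsymbol\pi y}{2r},\qquad|y|\le r,
\]
and the density of $T_{r,r}$ under $\qr$ is $f_r(s)=-\partial_ym_r(s,r)$. For $r\in[b/2,2b]$ and $s\ge s_0$ we have
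\[
m_r(s,y)\ge c_1(r-|y|)^+e^{-\lambda s},\qquad f_r(s)\ge c_1e^{-\lambda s}
\]
with some $c_1>0$. For large $s$ this holds because the first term dominates, and its rate is at most $\lambda$. For bounded $s$ it follows from positivity, Hopf's boundary lemma and scaling.

Draw $r$ uniformly from $[b-\delta,b+\delta]$, and stop at $T_{r,r}$. Let $\nu^\delta$ and $m^\delta$ be the stopping measure and survival density of this rule. Both are even in $y$. The measure $\nu^\delta$ has density $f_{|y|}(s)/(4\delta)$ on $(0,\infty)\times\Lambda_\delta$. Thus, for $s\ge s_0$,
\begin{equation}\label{eq_room}
\frac{d\nu^\delta}{ds\,dy}\ge\frac{c_1}{4\delta}e^{-\lambda s}\quad\text{for }y\in\Lambda_\delta,\qquad\quad m^\delta(s,y)\ge\frac{c_1\delta}4e^{-\lambda s}\quad\text{for }|y|\le b .
\end{equation}

\emph{Step 2: a correction that cancels the leak.} Solve $w_s=\frac12w_{yy}$ for $0<y<b$, with $w(0,\cdot)=0$ and the boundary conditions
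\[
w(s,0)=0,\qquad\phi(b)w_y(s,b)-\phi'(b)w(s,b)=-\tfrac12e^{s/8}D'(s).
\]
The solution is smooth and vanishes for $s\le s_0$. Extend it to an odd function of $y\in[-b,b]$. Since $\phi''=\phi/4$, integration by parts gives
\[
\frac d{ds}\Big[2e^{-s/8}\int_{-b}^b\phi w\,dy\Big]=2e^{-s/8}(\phi w_y-\phi'w)(s,b)=-D'(s),
\]
and therefore
\begin{equation}\label{eq_cancel}
2e^{-s/8}\int_{-b}^b\phi(y)\,w(s,y)\,dy=-D(s).
\end{equation}

For $s\ge s_1$ the boundary conditions are homogeneous. The function $\phi(\cdot)$ is a positive eigenfunction of the associated Sturm--Liouville problem on $(0,b)$, so it is the first one. By \eqref{eq_cancel}, $w(s,\cdot)$ is orthogonal to it. Every other eigenfunction has a zero in $(0,b)$, and so has the form $\sin(\omega y)$ with $\omega>\boldsymbol\pi/b$. The eigenfunction expansion now gives
\begin{equation}\label{eq_decay}
|w|+|w_y|+|w_s|\le Ce^{-\lambda s}\qquad\text{on }[0,\infty)\times[-b,b].
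\end{equation}

\emph{Step 3: cutting off the correction inside the layer.} Choose smooth functions $\chi(\cdot)$ and $\psi(\cdot)$, supported in $(-b,b)$, whose derivatives of order $j=0,1,2$ are bounded by $C\delta^{-j}$. We take $\chi(\cdot)$ even and equal to $1$ for $|y|\le b-\delta$. We take $\psi(\cdot)$ odd and equal to $0$ for $|y|\le b-\delta$, with $\int\phi\psi\,dy=\delta$. Set
\[
\alpha(s):=\frac1\delta\int_{-b}^b\phi\,(1-\chi)\,w\,dy,\qquad w^\delta(s,y):=\chi(y)w(s,y)+\alpha(s)\psi(y).
\]
Then \eqref{eq_cancel} holds for $w^\delta$ as well, and $|\alpha|+|\alpha'|\le Ce^{-\lambda s}$ by \eqref{eq_decay}. The function
\[
h:=w^\delta_s-\tfrac12w^\delta_{yy}=-\chi'w_y-\tfrac12\chi''w+\alpha'\psi-\tfrac12\alpha\psi''
\]
vanishes outside $[s_0,\infty)\times\Lambda_\delta$, while $w^\delta$ vanishes outside $[s_0,\infty)\times[-b,b]$. Duhamel's formula gives $w^\delta=G*h$. For some $C_1$ independent of $\delta$,
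\begin{equation}\label{eq_size}
|h|\le C_1\delta^{-2}e^{-\lambda s},\qquad|w^\delta|\le C_1e^{-\lambda s}.
\end{equation}

\emph{Step 4: the blind rule.} Put $c_0:=c_1/(8C_1)$ and $\eps:=c_0\delta$, and take $\delta$ so small that $\eps\le1/2$. Define
\[
\nu:=\eps\nu_\sigma+\big[(1-\eps)\nu^\delta-\eps h\,ds\,dy\big].
\]
By \eqref{eq_room} and \eqref{eq_size}, the bracket is a finite non-negative measure on $[0,\infty)\times\Lambda_\delta$, and
\[
G-G*\nu=\eps m_\sigma+(1-\eps)m^\delta+\eps w^\delta\ge0\qquad\text{almost everywhere}.
\]
Rost's theorem provides $T$ with $\nu_T=\nu$. Its survival density is the function in the last display.

Since $m^\delta$ is even, \eqref{eq_leak} and \eqref{eq_cancel} give $\pr_1(T>s)-\pr_0(T>s)=\eps D(s)-\eps D(s)=0$ for almost every $s$. By right-continuity this holds for every $s$. For large $s$, the density $m_T(s,\cdot)$ is supported in $[-2b,2b]$, so $\pr_i(T>s)\le e^{b-s/8}$ by \eqref{eq_density}. This proves (a).

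Finally, under $\pr$, the law of $(T,Z(T))$ has density $e^{-s/8}(pe^{y/2}+qe^{-y/2})$ with respect to $\nu_T$. The law of $(\sigma,Z(\sigma))$ has the same density with respect to $\nu_\sigma$. Property (b) therefore follows from the definition of $\nu$.
\end{proof}

\end{document}
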